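\documentclass[preprint,11pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,longtable}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\SE}{\mathrm{SE}_2(3)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{Exact two-impulse rendezvous of thrusting spacecraft in Newtonian fields: existence, uniqueness and convexity under a hemisphere condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear two-impulse planners for thrusting spacecraft leave a residual miss and fail at degenerate transfer times. We treat the nonlinear problem, with a fixed horizon, prescribed body-frame thrust and rate histories, and the Newtonian field of an arbitrary bounded, moving distribution of mass. We assume a hemisphere condition: seen from the arc that the deputy would fly between the endpoints without gravity, all the mass stays in one fixed open hemisphere. Under this condition exactly one transfer remains on the near side of the mass, with no further restriction on flight time, separation, thrust or attitude error. That transfer is the unique solution of a convex program with a pointwise $5\times5$ linear matrix inequality. It is never degenerate, and a sequence of linear plans converges to it, without an initial guess and with an explicit step count. For a body contained in a ball of radius $r_b$, thrust acceleration $a$ and horizon $T$, the condition holds if the chord between the endpoints passes farther than $r_b+\|a\|_\infty T^2/8$ from the center. The Earth's $J_2$ model is covered with $r_b\approx470$~km. Long-way and multi-revolution transfers are not treated.
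\end{abstract}

\end{frontmatter}

\section*{Nomenclature}

\noindent\begin{longtable}{@{}l @{\quad=\quad} p{0.72\textwidth}@{}}
$a,\ f$ & body-frame and inertial thrust accelerations, m/s$^2$\\
$\cA,\ J$ & action and its convex relaxation\\
$B_t,\ m_t$ & source set and mass distribution at time $t$\\
$c,\ e$ & clearance, m, and unit direction in the hemisphere condition\\
$g,\ G$ & inertial gravity, m/s$^2$, and its gradient, s$^{-2}$\\
$\cH$ & inverse of $-d^2/dt^2$ with zero boundary values\\
$K,\ L$ & $\max\{2,L/c\}$ and the length $(\mu T^2)^{1/3}$\\
$p,\ q,\ u$ & deputy arc, gravity-free arc, and deflection $p-q$, m\\
$Q_w$ & quadratic form of $-d^2/dt^2-w$\\
$T$ & transfer horizon, s\\
$w$ & scalar stiffness of the field, s$^{-2}$\\
$z$ & height $c+e^\top u$, m\\
$\mu$ & bound on the total gravitational parameter, m$^3$/s$^2$\\
$\Phi_{pv}$ & position--velocity block of the state transition matrix\\
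$\|\cdot\|_\infty$ & supremum over $[0,T]$ of the Euclidean norm\\
\end{longtable}

\section{Introduction}

A two-impulse rendezvous is a boundary value problem. The first impulse places the deputy on an arc that meets the chief at a given time, and the second matches their velocities. For coasting vehicles, the Hill--Clohessy--Wiltshire (HCW) and Yamanaka--Ankersen models~\cite{cw,ya} approximate this problem, and the theory of Lambert's problem solves it. In particular, two points that are not on opposite rays from a point mass are joined, in any given time, by exactly one Keplerian arc sweeping less than $180^\circ$~\cite{simo,au1,au2}. That arc minimizes the action~\cite{montgomery}.

Condie, Woodbury and Goppert~\cite{source}, building on the error dynamics of~\cite{woodbury}, extended linear two-impulse planning to thrusting spacecraft on $\SE$. They bound the neglected accelerations and compare logarithmic with Cartesian coordinates. Every planner in their comparison retains a linearization error, and the horizons at which the planner degenerates are left to numerical search~\cite[Remark~6]{source}. What is missing under thrust is the counterpart of the Lambert theory: a guarantee that an exact transfer exists, is unique, is well conditioned, and can be computed.

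The classical proofs use the explicit Keplerian solution, which is lost under general thrust or a nonspherical field. Action minimization gives existence results without it~\cite{marchal,bdp}, but does not by itself give uniqueness. For Lambert's problem with drag, Ure\~na~\cite{urena} obtains a unique rectilinear solution for endpoints on one ray, and at least two solutions otherwise. Perturbed problems are solved in practice by Picard iteration~\cite{bai,woollands}, homotopy~\cite{armellin} or functional interpolation~\cite{criscola}. We know of no earlier theorem giving uniqueness or global convergence for general thrust and mass distributions without a short-time or small-perturbation assumption.

The closest method is that of McEneaney and Dower~\cite{md} and Han and McEneaney~\cite{hm}. They write the Newtonian potential as a maximum of quadratic functions, which turns the least-action problem on a short horizon into a game, and they use stationary action on longer horizons. We borrow that representation. Convexity in the square of the unknown is also the idea behind the uniqueness theorem of Brezis and Oswald~\cite{bo}. The new ingredient is geometric. When the mass lies on one side of the gravity-free arc, the height of the transfer is a positive supersolution of the scalar oscillator produced by the quadratic representation. This removes the restriction to short horizons and supplies the estimates below.

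The first four contributions assume prescribed input histories and the hemisphere condition~\eqref{eq:hemi}; the fifth examines that condition.
\begin{enumerate}
\item \textit{Existence and uniqueness} (Theorem~\ref{thm:main}). There is exactly one near-side transfer, and it is the unique global minimizer of the action. The field may be that of an irregular rotating body, or the $J_2$ model.
\item \textit{Lossless convexification of gravity} (Theorem~\ref{thm:convex}). This transfer is the unique solution of one convex program, in which gravity is not linearized.
\item \textit{Conditioning} (Theorem~\ref{thm:cond}). The smallest singular value of $\Phi_{pv}$ obeys a lower bound that is attained on Keplerian arcs. This also gives a geometric feasibility test for the planner of~\cite{source} (Corollary~\ref{cor:feasible}).
\item \textit{Globally convergent planning} (Theorem~\ref{thm:newton}). With $c$ the clearance in~\eqref{eq:hemi}, a position error of $\delta c$ is reached after $O\bigl(1+(\mu T^2)^{1/3}/c+\log\log(1/\delta)\bigr)$ linear plans.
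\item \textit{Sharpness} (Theorem~\ref{thm:sharp}). The transfer of Theorem~\ref{thm:main} is \emph{direct}, in a sense that extends the Keplerian one. The thrust threshold that guarantees a direct transfer cannot be improved, even for a constant point mass.
\end{enumerate}

Section~\ref{sec:prelim} states the problem and two lemmas. Sections~\ref{sec:main}--\ref{sec:plan} prove the first four results in order. Section~\ref{sec:special} covers special cases, sharpness and scope, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Newtonian Fields}

For $t\in[0,T]$ let $m_t$ be a nonnegative measure on $\RR^3$ of total mass at most $\mu>0$, with the gravitational constant absorbed. We assume that $t\mapsto m_t$ is weakly continuous, that $m_t$ is supported in a set $B_t$, and that $\{(t,y):y\in B_t\}$ is compact. Define
\begin{equation}
U(t,x)=\int\frac{dm_t(y)}{\|x-y\|},\qquad
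g(t,x)=-\int\frac{x-y}{\|x-y\|^3}\,dm_t(y),\qquad
w(t,x)=\int\frac{dm_t(y)}{\|x-y\|^3},
\end{equation}
and $G=\partial g/\partial x$. For $x\notin B_t$ these functions and their $x$-derivatives are jointly continuous. On $B_t$ we allow $U=+\infty$. A point mass at the origin has $w=\mu/\|x\|^3$, the square of the local circular mean motion.

\begin{lemma}[Field estimates]\label{lem:field}
Let $x\notin B_t$, and let $g,G,w$ without arguments be evaluated at $(t,x)$. Then
\begin{equation}\label{eq:G}
-wI\preceq G\preceq 2wI .
\end{equation}
If $e$ is a unit vector and $e^\top(x-y)\ge z>0$ for all $y\in B_t$, then
\begin{equation}\label{eq:height}
wz\le -e^\top g\le\|g\|\le\mu/z^2 .
\end{equation}
If also $\|h\|\le\varepsilon z$ with $\varepsilon<1$, then
\begin{equation}\label{eq:taylor}
w(t,x+h)\le\frac{w}{(1-\varepsilon)^3},\qquad
\|g-g(t,x+h)+G(t,x+h)h\|\le\frac{3\varepsilon^2wz}{(1-\varepsilon)^4}.
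\end{equation}
\end{lemma}

\begin{proof}
Put $r=\|x-y\|$ and $\hat r=(x-y)/r$. Then $G=\int r^{-3}(3\hat r\hat r^\top-I)\,dm_t$, which gives~\eqref{eq:G}. The inequalities $r\ge e^\top(x-y)\ge z$ give~\eqref{eq:height}. Every point of the segment from $x$ to $x+h$ is at least $(1-\varepsilon)r$ from $y$, which gives the first part of~\eqref{eq:taylor}. The field of a unit mass has second derivative of norm $6/r^4$ at distance $r$~\cite[proof of Lemma~3]{source}. On the segment the second derivative of $g$ therefore has norm at most $6(1-\varepsilon)^{-4}w/z$, and Taylor's formula gives the second part.
\end{proof}

\subsection{Equations of Motion and Problem Statement}

As in~\cite{source}, the deputy has state $(R,v,p)\in\SE$ and obeys
\begin{equation}
\dot p=v,\qquad \dot v=Ra+g(t,p),\qquad \dot R=R[\omega]_\times ,
\end{equation}
where $a$ and $\omega$ are prescribed bounded measurable functions of time. Overbars denote the chief. Impulses do not affect $R$, so the inertial thrust $f=Ra$ is determined by $R(0)$ and the inputs.

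Let $p_0$ be the initial position of the deputy and $p_T=\bar p(T)$. A \emph{transfer} is an arc with absolutely continuous velocity and $p(t)\notin B_t$ for all $t$, such that
\begin{equation}\label{eq:bvp}
\ddot p=f(t)+g(t,p)\ \ \text{a.e.},\qquad p(0)=p_0,\qquad p(T)=p_T .
\end{equation}
Each transfer gives an exact rendezvous with the impulses
\begin{equation}\label{eq:impulses}
\delta v_0=\dot p(0)-v(0^-),\qquad \delta v_T=\bar v(T)-\dot p(T).
\end{equation}
The attitude error and the input mismatch enter only through the data $f$ and $p_T$. Along a transfer we write $w(t)$ and $G(t)$ for the values at $(t,p(t))$. The block $\Phi_{pv}$ is the map $\dot h(0)\mapsto h(T)$ for $\ddot h=G(t)h$, $h(0)=0$.

\subsection{The Hemisphere Condition}

Let $\cH b$ be the solution of $-\ddot h=b$, $h(0)=h(T)=0$. The operator $\cH$ has a nonnegative scalar kernel, is compact on $C([0,T],\RR^3)$, and satisfies $\|\cH b\|_\infty\le T^2\|b\|_\infty/8$. The \emph{gravity-free arc} is
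\begin{equation}\label{eq:q}
q(t)=\Bigl(1-\frac tT\Bigr)p_0+\frac tT\,p_T-(\cH f)(t).
\end{equation}
In terms of the deflection $u=p-q$, problem~\eqref{eq:bvp} reads
\begin{equation}\label{eq:fixed}
u+\cH\,g(\cdot,q+u)=0 .
\end{equation}
In particular $u$ is of class $C^2$. The \emph{hemisphere condition} requires a unit vector $e$ and a clearance $c>0$ such that
\begin{equation}\label{eq:hemi}
e^\top\bigl(q(t)-y\bigr)\ge c\qquad\text{for all }t\in[0,T],\ y\in B_t .
\end{equation}
It involves the location of the mass but not its amount, and it can be tested before planning. A transfer is \emph{near-side} if $e^\top(p(t)-y)>0$ for all $t$ and all $y\in B_t$. Its \emph{height} is $z=c+e^\top u$, so that $e^\top(p(t)-y)\ge z(t)$ on $B_t$. We set
\begin{equation}
L=(\mu T^2)^{1/3},\qquad K=\max\{2,\,L/c\}.
\end{equation}

\subsection{A Comparison Principle}

Let $H^1_0$ denote the vector-valued $H^1$ functions that vanish at $0$ and $T$. For continuous $w(t)$ put
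\begin{equation}
Q_w[h]=\int_0^T\bigl(\|\dot h\|^2-w\|h\|^2\bigr)dt .
\end{equation}
The next lemma is a vector form of classical Sturm theory and of the generalized maximum principle~\cite{hartman,pw}. It is proved in \ref{app:comp}.

\begin{lemma}[Comparison]\label{lem:comp}
Let $w(t)$ and the symmetric matrix $G(t)\succeq-w(t)I$ be continuous. Suppose that $z\in C^2[0,T]$ is positive and $-\ddot z\ge wz$.
\begin{enumerate}
\item[(i)] $Q_w[h]>0$ for every nonzero $h\in H^1_0$.
\item[(ii)] For continuous $b$, the problem $-\ddot h+Gh=b$, $h(0)=h(T)=0$, has exactly one solution. It satisfies $\|h\|\le\psi$ pointwise for every nonnegative $\psi\in C^2[0,T]$ with $-\ddot\psi-w\psi\ge\|b\|$.
\item[(iii)] If $\ddot h=Gh$ and $h(0)=0$, then $\|h(T)\|\ge z(0)z(T)\,\|\dot h(0)\|\int_0^Tz^{-2}dt$.
\end{enumerate}
\end{lemma}

\section{Existence and Uniqueness of the Near-Side Transfer}\label{sec:main}

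Call a transfer \emph{direct} if, for its own stiffness $w(t)$, we have $Q_w[h]>0$ for all nonzero $h\in H^1_0$. Equivalently, the lowest Dirichlet eigenvalue of $-d^2/dt^2-w$ is positive. This property persists under small uniform changes of $w$. On a nonrectilinear coasting Keplerian arc, the solution of $\ddot y+wy=0$ that vanishes at $t=0$ is a multiple of the radius times the sine of the swept angle. There, direct has its usual meaning of sweeping less than $180^\circ$.

The action of an $H^1$ arc from $p_0$ to $p_T$ is
\begin{equation}
\cA(p)=\int_0^T\Bigl(\tfrac12\|\dot p\|^2+U(t,p)+f^\top p\Bigr)dt .
\end{equation}

\begin{lemma}[Direct transfers]\label{lem:direct}
Every transfer $p$ satisfies
\begin{equation}\label{eq:action}
\cA(p+h)\ge\cA(p)+\tfrac12Q_w[h]\qquad\text{for all }h\in H^1_0 .
\end{equation}
If $p$ is direct, it is the unique minimizer of $\cA$, and hence the only direct transfer. The derivative in $u$ of the left side of~\eqref{eq:fixed} is then invertible on $C([0,T],\RR^3)$.
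\end{lemma}

\begin{proof}
The convex function $s\mapsto s^{-1/2}$ lies above its tangent at $s=\|p-y\|^2$. Evaluate both at $\|p+h-y\|^2+\sigma$, where $\sigma\ge0$, and integrate against $m_t$:
\begin{equation}\label{eq:tangent}
\int\frac{dm_t(y)}{\sqrt{\|p+h-y\|^2+\sigma}}
\ge U(t,p)+g(t,p)^\top h-\tfrac12w(t,p)\bigl(\|h\|^2+\sigma\bigr).
\end{equation}
This holds for $h$ of any size. Take $\sigma=0$ and insert it in $\cA(p+h)$. The terms linear in $h$ are $\int(\dot p^\top\dot h+(f+g)^\top h)\,dt$, which vanishes by~\eqref{eq:bvp}. This proves~\eqref{eq:action} and the statements on uniqueness.

The derivative of~\eqref{eq:fixed} is $I+\cH G$, a compact perturbation of the identity. An element of its kernel solves $\ddot h=Gh$ with zero boundary values. Then $0=\int(\|\dot h\|^2+h^\top Gh)\,dt\ge Q_w[h]$ by~\eqref{eq:G}, so $h=0$. The Fredholm alternative gives invertibility.
\end{proof}

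\begin{theorem}[Existence and uniqueness]\label{thm:main}
Under the hemisphere condition~\eqref{eq:hemi} there is exactly one near-side transfer $p^\star$. It is the only direct transfer, and the unique minimizer of $\cA$ among all $H^1$ arcs from $p_0$ to $p_T$. In particular it does not depend on the choice of $e$ and $c$. Its height satisfies
\begin{equation}\label{eq:z}
z(0)=z(T)=c,\qquad wz\le-\ddot z\le\mu/z^2,\qquad c\le z\le Kc .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Existence.} Consider the closed convex set of continuous $u$ with $e^\top u\ge0$. On it, \eqref{eq:hemi} and~\eqref{eq:height} give $-e^\top g(t,q+u)\ge0$ and $\|g(t,q+u)\|\le\mu/c^2$. The continuous map $u\mapsto-\cH g(\cdot,q+u)$ therefore sends this set into a relatively compact subset of itself. Schauder's theorem gives a fixed point $u$, and $q+u$ is a near-side transfer.

\emph{Uniqueness.} Let $p$ be any near-side transfer. Then $\ddot z=e^\top g\le0$ and $z(0)=z(T)=c$, so $z\ge c$. Now~\eqref{eq:height} applies with $z=z(t)$ and gives $wz\le-\ddot z\le\mu/z^2$. By Lemma~\ref{lem:comp}(i), $p$ is direct. Lemma~\ref{lem:direct} gives the uniqueness and minimality statements.

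\emph{Height bound.} Suppose that $Z=\max z>2c$. While $z\ge Z/2$ we have $-\ddot z\le4\mu/Z^2$. On each side of a maximum point, the descent to $Z/2$ therefore takes a time of at least $\sqrt{Z^3/(4\mu)}$. Thus $T^2\ge Z^3/\mu$, that is, $Z\le L$.
\end{proof}

\begin{remark}[The action need not be convex]
For a coasting deputy and a point mass, the second variation of $\cA$ at $q$, in a direction normal to the plane of the transfer, is $Q_w$ with $w=\mu/\|q\|^3$. It takes negative values when $T$ is large. Condition~\eqref{eq:hemi} does not depend on $T$ in this case, so Theorem~\ref{thm:main} holds on horizons where convexity of the action has been lost.
\end{remark}

\section{Lossless Convexification of Gravity}\label{sec:convex}

Introduce scalar functions $s$ and $k$ that stand for $\|p\|^2$ and $\|\dot p\|^2$. Over $p\in H^1$, absolutely continuous $s$, and integrable $k$, minimize
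\begin{equation}\label{eq:J}
J(p,s,k)=\int_0^T\biggl(\frac k2+f^\top p+\int\frac{dm_t(y)}{\sqrt{s-2y^\top p+\|y\|^2}}\biggr)dt
\end{equation}
subject to $p(0)=p_0$, $p(T)=p_T$, $s(0)=\|p_0\|^2$, $s(T)=\|p_T\|^2$, and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
I_3&\dot p&p\\ \dot p^\top&k&\dot s/2\\ p^\top&\dot s/2&s
\end{bmatrix}\succeq0\qquad\text{a.e.}
\end{equation}
The radicand in~\eqref{eq:J} is affine in the unknowns and nonnegative under~\eqref{eq:lmi}, so the program is convex. For a point mass at the origin the gravity term is $\mu/\sqrt s$.

On a physical arc, the matrix in~\eqref{eq:lmi} is orthogonally similar to the Gram matrix of the block $[R\ \,v\ \,p]$ of the $\SE$ state, and $J=\cA$. The relaxation drops the requirement that this matrix have rank three, as is standard for quadratic problems~\cite[App.~B]{bv}. We call it lossless in the sense of~\cite{ap}, where the relaxed object is a thrust constraint.

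\begin{theorem}[Lossless convexification]\label{thm:convex}
Under~\eqref{eq:hemi}, the program~\eqref{eq:J}--\eqref{eq:lmi} has the unique minimizer $(p^\star,\|p^\star\|^2,\|\dot p^\star\|^2)$. Every feasible point satisfies
\begin{equation}\label{eq:gap}
\max_{t}\Bigl(\|p-p^\star\|^2+s-\|p\|^2\Bigr)\le2K^2T\,\bigl(J(p,s,k)-\cA(p^\star)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put $h=p-p^\star$, $\sigma=s-\|p\|^2$, and
\[
S=\|h\|^2+\sigma,\qquad N=\|\dot h\|^2+k-\|\dot p\|^2 .
\]
Then $S(0)=S(T)=0$. The Schur complement of $I_3$ in~\eqref{eq:lmi} is positive semidefinite, and in particular $\sigma\ge0$. Adding the Gram matrix of $(\dot h,h)$ to it gives
\begin{equation}\label{eq:psd}
\begin{bmatrix}N&\dot S/2\\ \dot S/2&S\end{bmatrix}\succeq0 .
\end{equation}
Apply~\eqref{eq:tangent} at $p^\star$. The terms linear in $h$ cancel as before, leaving
\begin{equation}\label{eq:lower}
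2\bigl(J-\cA(p^\star)\bigr)\ge\int_0^T(N-wS)\,dt .
\end{equation}
Let $\ell=\dot z/z$. By~\eqref{eq:z}, $-w\ge\dot\ell+\ell^2$. After integration by parts, the right side of~\eqref{eq:lower} is at least $\int D\,dt$, where $D=N-\ell\dot S+\ell^2S$. A congruence of~\eqref{eq:psd} shows that $D\ge0$ and $(\dot S/2-\ell S)^2\le SD$.

Hence $V=S/z^2$ satisfies $|\dot V|\le2\sqrt{VD}/z$. Since $V$ vanishes at both ends,
\[
2\max V\le\int_0^T|\dot V|\,dt\le2\sqrt{\max V}\,\Bigl(\int_0^TD\,dt\Bigr)^{1/2}\frac{\sqrt T}{c}.
\]
Together with $z\le Kc$ this gives $\max S\le K^2T\int D\,dt$, which proves~\eqref{eq:gap}. In particular $J\ge\cA(p^\star)$, and the stated point attains this value. Equality forces $S\equiv0$, and then $N=0$ a.e.\ by~\eqref{eq:lower}. Thus $p=p^\star$, $s=\|p^\star\|^2$ and $k=\|\dot p^\star\|^2$.
\end{proof}

\section{Conditioning and Sensitivity Bounds}\label{sec:cond}

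\begin{theorem}[Conditioning]\label{thm:cond}
Assume~\eqref{eq:hemi}. Along $p^\star$,
\begin{equation}\label{eq:smin}
\sigma_{\min}(\Phi_{pv})\ge c^2\int_0^T\frac{dt}{z^2}\ge\frac{T}{K^2}.
\end{equation}
Let a second choice of endpoints and thrust, with the same field and horizon, have a gravity-free arc $q+\Delta q$ that satisfies~\eqref{eq:hemi} with the same $e$ and $c$. Let $p^\star+\Delta p$ be its near-side transfer. Then
\begin{equation}\label{eq:lip}
\|\Delta p\|_\infty\le(2K-1)\|\Delta q\|_\infty,\qquad
\|\Delta\dot p(t)-\Delta\dot q(t)\|\le\sqrt{\frac{8\mu}{c^3}}\;\|\Delta q\|_\infty\quad(t=0,T).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Singular value.} Combine Lemma~\ref{lem:comp}(iii) with~\eqref{eq:G} and~\eqref{eq:z}.

\emph{Position.} For $\lambda\in[0,1]$, the arc $q+\lambda\Delta q$ belongs to the interpolated data and satisfies~\eqref{eq:hemi}. Let $u_\lambda$ and $z_\lambda$ be the deflection and height of its near-side transfer. By Lemma~\ref{lem:direct} and the implicit function theorem, each $u_\lambda$ lies on a local $C^1$ branch of solutions of~\eqref{eq:fixed}. Nearby points of the branch are near-side, so uniqueness shows that $\lambda\mapsto u_\lambda$ is $C^1$.

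The derivative $h=\partial_\lambda u_\lambda$ solves $-\ddot h+Gh=-G\Delta q$ with zero boundary values, and $\|G\Delta q\|\le2w\|\Delta q\|_\infty$. The function $\psi=z_\lambda-c\ge0$ satisfies $-\ddot\psi-w\psi\ge wc$. Lemma~\ref{lem:comp}(ii) gives
\begin{equation}\label{eq:variation}
\|\partial_\lambda u_\lambda(t)\|\le2\,\frac{z_\lambda(t)-c}{c}\,\|\Delta q\|_\infty .
\end{equation}
Using $z_\lambda\le Kc$ and integrating in $\lambda$ proves the first bound in~\eqref{eq:lip}.

\emph{Velocity.} Each height $z$ is concave. While it increases, $\frac{d}{dt}(\dot z^2/2)\ge-\mu\dot z/z^2$. Integration up to the maximum gives $\dot z(0)^2\le2\mu/c$, and the same holds at $T$ by time reversal. Thus $z_\lambda-c\le\sqrt{2\mu/c}\,\min\{t,T-t\}$. Insert this in~\eqref{eq:variation}, integrate in $\lambda$, divide by $\min\{t,T-t\}$, and let $t$ tend to an endpoint.
\end{proof}

\begin{remark}[Equality and the HCW limit]
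Take a nonrectilinear coasting arc about a point mass at the origin, and let $ce$ be the point nearest the origin on the line through $p_0$ and $p_T$. Then $z=e^\top p^\star$ and the out-of-plane variation both solve $\ddot y+wy=0$. Their Wronskian is constant, so the first inequality in~\eqref{eq:smin} is an equality. On a circular orbit of mean motion $n$, with $nT<\pi$, both sides equal the HCW value $\sin(nT)/n$.
\end{remark}

\begin{remark}[Proximity operations]
Suppose that the chief's arc is near-side and that the data of both vehicles satisfy~\eqref{eq:hemi} with the same $e$ and $c$. Then~\eqref{eq:lip} gives
\[
\|p^\star-\bar p\|_\infty\le(2K-1)\Bigl(\|p_0-\bar p(0)\|+\tfrac18T^2\|Ra-\bar R\bar a\|_\infty\Bigr).
\]
Thus $p^\star$ is the transfer that relative-motion planners approximate, and its excursion from the chief is bounded in advance.
\end{remark}

\section{Exact Two-Impulse $\Delta v$ Planning}\label{sec:plan}

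\subsection{A Sequence of Linear Plans}

The planner first translates the problem away from the mass, where gravity is weak, and then brings it back on a fixed schedule. For $\gamma\ge c$ put
\[
q_\gamma=q+(\gamma-c)e,\qquad K_\gamma=\max\{2,L/\gamma\}.
\]
The arc $q_\gamma$ satisfies~\eqref{eq:hemi} with clearance $\gamma$. Start from $u^0=0$ and $\gamma_0=\max\{c,2L\}$. Given $u^j$ and $\gamma_j$, let $p^j=q_{\gamma_j}+u^j$, solve
\begin{equation}\label{eq:newton}
\ddot u^{j+1}=g(t,p^j)+G(t,p^j)\,(u^{j+1}-u^j),\qquad u^{j+1}(0)=u^{j+1}(T)=0,
\end{equation}
and set
\begin{equation}\label{eq:schedule}
\gamma_{j+1}=\max\Bigl\{c,\ \frac{\gamma_j}{1+1/(50K_{\gamma_j})}\Bigr\}.
\end{equation}
The Newton step~\eqref{eq:newton} is a forced linear two-impulse plan of the type in~\cite[Proposition~3]{source}. It needs one $6\times6$ transition matrix, one forcing integral and one $3\times3$ solve.

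\begin{theorem}[Global convergence]\label{thm:newton}
Assume~\eqref{eq:hemi}. Every step~\eqref{eq:newton} has exactly one solution. With $j_0=40+\lceil50K\rceil$, for all $i\ge1$,
\begin{equation}\label{eq:rate}
\|p^{j_0+i}-p^\star\|_\infty\le c\,2^{-2^i},\qquad
\|\dot p^{j_0+i}-\dot p^\star\|_\infty\le\frac{\mu T}{c^2}\,2^{-2^i}.
\end{equation}
The second bound also applies to the error in each impulse~\eqref{eq:impulses}.
\end{theorem}

\begin{proof}
Let $u_\gamma$ and $z_\gamma=\gamma+e^\top u_\gamma$ belong to the near-side transfer for $q_\gamma$. Define
\[
\|h\|_\gamma=\max_t\frac{\|h(t)\|}{z_\gamma(t)},\qquad
E_j=10K_{\gamma_j}\|u^j-u_{\gamma_j}\|_{\gamma_j}.
\]
We show by induction that $E_j\le1$. By~\eqref{eq:fixed}, $\|u_{\gamma_0}\|_\infty\le\mu T^2/(8\gamma_0^2)\le\gamma_0/64$. Since $K_{\gamma_0}=2$, we have $E_0\le20/64$.

\emph{One linear plan.} Suppose that $E_j\le1$. Write $\gamma=\gamma_j$, $z=z_\gamma$ and $\varepsilon=E_j/(10K_\gamma)\le1/20$. Let $w$ be the stiffness along $q_\gamma+u_\gamma$, and put $\tilde w=(1-\varepsilon)^{-3}w$. In terms of $h=u^{j+1}-u_\gamma$, Lemma~\ref{lem:field} puts~\eqref{eq:newton} in the form
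\begin{equation}\label{eq:err}
-\ddot h+G(t,p^j)h=b,\qquad
-\tilde wI\preceq G(t,p^j)\preceq2\tilde wI,\qquad
\|b\|\le\frac{3\varepsilon^2}{1-\varepsilon}\,\tilde wz .
\end{equation}
Now $-\ddot z\ge wz\ge(1-3\varepsilon)\tilde wz$ and $\gamma\ge z/K_\gamma$. For $\tau\in\{\tfrac12,1\}$ it follows that
\[
-\ddot z-\tilde w\,(z-\tau\gamma)\ge\Bigl(\frac{\tau}{K_\gamma}-3\varepsilon\Bigr)\tilde wz\ge\frac{\tau-0.3}{K_\gamma}\,\tilde wz .
\]
With $\tau=\tfrac12$, the positive function $z-\gamma/2$ meets the hypothesis of Lemma~\ref{lem:comp} for $\tilde w$. The step is therefore uniquely solvable. With $\tau=1$, a multiple of $z-\gamma$ serves as $\psi$ in Lemma~\ref{lem:comp}(ii), and
\begin{equation}\label{eq:quad}
\|h\|_\gamma\le\frac{3K_\gamma\varepsilon^2}{0.7\,(1-\varepsilon)}\le5K_\gamma\varepsilon^2=\frac{E_j^2}{20K_\gamma}.
\end{equation}

\emph{One change of clearance.} Estimate~\eqref{eq:variation}, with clearance $\gamma$ and $\Delta q=e$, gives $\|\partial_\gamma u_\gamma\|\le2(z_\gamma-\gamma)/\gamma$. Hence $\partial_\gamma z_\gamma\le2z_\gamma/\gamma$, so $z_\gamma/\gamma^2$ is nonincreasing in $\gamma$. Put $\gamma'=\gamma_{j+1}$ and $\varrho=\gamma/\gamma'$. Integration over $[\gamma',\gamma]$ yields
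\[
z_\gamma\le\varrho^2z_{\gamma'},\qquad\|u_\gamma-u_{\gamma'}\|_{\gamma'}\le\varrho^2-1 .
\]
Also $K_{\gamma'}\le\varrho K_\gamma$ and $\varrho-1\le1/(50K_\gamma)\le0.01$. With~\eqref{eq:quad},
\begin{equation}\label{eq:rec}
E_{j+1}\le\tfrac12\varrho^3E_j^2+10K_\gamma\,\varrho\,(\varrho^2-1)\le0.52+0.41<1 .
\end{equation}
This closes the induction.

\emph{Step count.} Unless $\gamma_0=c$, the ratio $L/\gamma_j$ starts at $1/2$. Until it reaches $L/c\le K$, it is multiplied by $1.01$ while below $2$ and increased by $1/50$ afterwards. Since $1.01^{140}>4$, we have $\gamma_j=c$ for $j\ge140+\lceil50(K-2)\rceil=j_0$. From then on $\varrho=1$, and~\eqref{eq:rec} gives $E_{j_0+i}\le2\cdot2^{-2^i}$ for $i\ge0$. The position error is at most $cE_j/10$, because $z\le Kc$.

For the velocity, let $j\ge j_0$. Equations~\eqref{eq:err} and~\eqref{eq:quad}, with $wz\le\mu/c^2$, give
\[
\|\ddot h\|_\infty\le\bigl(3\|h\|_c+4\varepsilon^2\bigr)\frac{\mu}{c^2}\le\frac{E_j^2}{4}\,\frac{\mu}{c^2}.
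\]
Since $h$ vanishes at both ends, $\|\dot h\|_\infty\le T\|\ddot h\|_\infty$. Taking $j=j_0+i-1$ completes~\eqref{eq:rate}.
\end{proof}

\subsection{A Planner with a Fixed Kernel}

The transition matrix of~\cite{source} is computed once and reused. The following iteration keeps that property, at the price of slower convergence. It is a shifted form of the Picard iteration used in~\cite{bai}, and its one scalar Green's function depends only on $\mu$, $c$ and $T$.

\begin{proposition}[Fixed-kernel iteration]\label{prop:picard}
Assume~\eqref{eq:hemi}. Put $W=\mu/(2c^3)$ and $\Gamma=(1+WT^2/4)(1+WT^2/8)$. Starting from $u^0=0$, iterate the map $u\mapsto u^+$ defined by
\begin{equation}\label{eq:picard}
-\ddot u^++Wu^+=Wu-g(t,q+u),\qquad u^+(0)=u^+(T)=0 .
\end{equation}
Then $\|q+u^j-p^\star\|_\infty\le\Gamma\,(1-1/\Gamma)^j\,\mu T^2/(8c^2)$.
\end{proposition}

\begin{proof}
The Green's function of $-d^2/dt^2+W$ is nonnegative. By~\eqref{eq:height}, the map therefore preserves the convex set $\mathcal S$ of continuous $u$ with $0\le e^\top u\le\mu t(T-t)/(2c^2)$. This set contains $0$ and the fixed point $p^\star-q$.

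Let $\beta=c/(1+WT^2/8)$, and attach to $u\in\mathcal S$ the weight
\[
\zeta=e^\top u+\beta\bigl(1+\tfrac12Wt(T-t)\bigr).
\]
Then $\beta\le\zeta\le c+e^\top u\le\Gamma\beta$. If $\zeta^+$ is the weight of $u^+$, then $\zeta^+-\beta$ vanishes at both ends, and
\[
\Bigl(-\frac{d^2}{dt^2}+W\Bigr)(\zeta^+-\beta)=W\zeta-e^\top g\ge(W+w)\zeta .
\]
A variation $h$ of $u$ produces a variation $h^+$ with $-\ddot h^++Wh^+=(WI-G)h$. Since $w\le\mu/c^3=2W$, \eqref{eq:G} gives $\|WI-G\|\le W+w$. Thus $\|h\|\le\zeta$ implies $\|h^+\|\le\zeta^+-\beta\le(1-1/\Gamma)\zeta^+$.

By the chain rule, the derivative of the $j$th iterate has norm at most $\Gamma(1-1/\Gamma)^j$ in $\|\cdot\|_\infty$ throughout $\mathcal S$. Integrate along the segment from $0$ to $p^\star-q$, whose length is at most $\mu T^2/(8c^2)$.
\end{proof}

\section{Special Cases and Sharpness}\label{sec:special}

\subsection{Special Cases}

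\begin{corollary}[Point masses and irregular bodies]\label{cor:ball}
Let every $B_t$ lie in the closed ball of radius $r_b\ge0$ about the origin, and let $d$ be the distance from the origin to the segment $[p_0,p_T]$. If
\begin{equation}\label{eq:ball}
c:=d-r_b-\tfrac18\|a\|_\infty T^2>0,
\end{equation}
then~\eqref{eq:hemi} holds for every attitude history, and Theorems~\ref{thm:main}--\ref{thm:newton} apply.
\end{corollary}

\begin{proof}
Let $e$ point to the nearest point of the segment. Then $e^\top x\ge d$ on the segment, $e^\top y\le r_b$ on $B_t$, and $\|\cH f\|_\infty\le\|a\|_\infty T^2/8$ in~\eqref{eq:q}.
\end{proof}

\begin{corollary}[The $J_2$ model]\label{cor:J2}
Let $J_2>0$ and $r_b=\sqrt{5J_2}\,R_E$. On $\|x\|>r_b$ consider the potential
\[
U(x)=\frac{\mu}{\|x\|}\Bigl(1-J_2\frac{R_E^2}{\|x\|^2}P_2(\sin\varphi)\Bigr),
\]
where $\varphi$ is latitude, $P_2$ the Legendre polynomial and $R_E$ the reference radius. If~\eqref{eq:ball} holds, Theorems~\ref{thm:main}--\ref{thm:newton} apply to this field, with $B_t$ the ball of radius $r_b$ and $m_t$ the surface distribution below.
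\end{corollary}

\begin{proof}
Give the sphere of radius $r_b$ the surface density $\mu(1-P_2(\sin\varphi))/(4\pi r_b^2)$. It is nonnegative, because $1-P_2(\sin\varphi)=\tfrac32\cos^2\varphi$. By the Legendre expansion of $1/\|x-y\|$, its exterior potential is $(\mu/\|x\|)\bigl(1-r_b^2P_2(\sin\varphi)/(5\|x\|^2)\bigr)$, which equals $U$.
\end{proof}

\begin{remark}[Size of the covered region]
For the Earth, $\sqrt{5J_2}\,R_E\approx470$~km. Take endpoints at radius $6870$~km, a horizon of at most $47$~min, and $\|a\|_\infty\le10^{-2}$~m/s$^2$. Then~\eqref{eq:ball} holds for transfer angles up to $179.8^\circ$ about a point mass, and up to $171^\circ$ with $J_2$. The quarter-orbit scenario S1 of~\cite{source} has $d\approx4860$~km against a thrust term of $2.5$~km, so that $K=2$ and $\Gamma\approx2.7$. With those endpoints and that horizon, the deputy's thrust acceleration could be raised to $19$~m/s$^2$.
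\end{remark}

\begin{corollary}[Feasibility of the $\SE$ planner]\label{cor:feasible}
Let the chief fly under thrust $\bar a$ about a point mass at the origin. Suppose that
\begin{equation}\label{eq:chief}
\operatorname{dist}\bigl(0,[\bar p(0),\bar p(\tau)]\bigr)>\tfrac18\|\bar a\|_\infty\tau^2\qquad\text{for all }\tau\in(0,T].
\end{equation}
Then $\bar p$ is the near-side transfer for its own data. For all deputy inputs, the block $\tilde\Phi_{pv}(T,0)$ of~\cite[Proposition~3]{source} satisfies~\eqref{eq:smin}, with the chief's $c$, $z$ and $K$.
\end{corollary}

\begin{proof}
The lowest Dirichlet eigenvalue of $-d^2/dt^2-w$ along $\bar p$ on $[0,\tau]$ is continuous in $\tau$ and positive for small $\tau$. Suppose that it vanishes at some $\tau\le T$. By~\eqref{eq:action}, $\bar p$ minimizes the action on $[0,\tau]$. By Corollary~\ref{cor:ball} and Theorem~\ref{thm:main} it is then direct on $[0,\tau]$, a contradiction. So $\bar p$ is direct on $[0,T]$ and is the near-side transfer.

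The block $\tilde\Phi_{pv}$ is generated by
\[
\dot\xi_p=-[\omega_{\mathrm m}]_\times\xi_p+\xi_v,\qquad
\dot\xi_v=\bar R^\top G\bar R\,\xi_p-[\omega_{\mathrm m}]_\times\xi_v,
\]
where $\omega_{\mathrm m}=(\omega+\bar\omega)/2$. Let $\dot R_{\mathrm m}=R_{\mathrm m}[\omega_{\mathrm m}]_\times$, $R_{\mathrm m}(0)=I$, and $h=R_{\mathrm m}\xi_p$. Then $\dot h=R_{\mathrm m}\xi_v$ and $\ddot h=OGO^\top h$, with $O=R_{\mathrm m}\bar R^\top$ orthogonal. Since $OGO^\top\succeq-wI$, Lemma~\ref{lem:comp}(iii) applies.
\end{proof}

\subsection{Sharpness of the Hemisphere Condition}

Suppose that the mass is known only to lie in a fixed compact convex set $B$. By the separating hyperplane theorem, \eqref{eq:hemi} with $B_t=B$ holds exactly when the convex hull of the arc $q$ is disjoint from $B$. The following converse is proved in \ref{app:sharp}.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
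\begin{enumerate}
\item[(i)] Let $p_0,p_T\notin B$, and suppose that the convex hull of $q$ meets the interior of $B$. Then there is a point mass at rest in $B$, with a positive continuous time-dependent gravitational parameter, for which no direct transfer exists. If $q$ lies in a plane, two distinct transfers minimize the action in this field.
\item[(ii)] For all $d,T,\eta>0$ there are a constant point mass at the origin, endpoints whose chord lies at distance $d$ from it, and a constant thrust with $\|f\|T^2/8\le(1+\eta)d$, for which no direct transfer exists. Thus the constant $1/8$ in~\eqref{eq:ball} cannot be lowered without losing the direct transfer.
\end{enumerate}
\end{theorem}

\subsection{Remarks on Scope}

\begin{remark}[Other transfers]
Uniqueness is asserted among near-side transfers, among direct transfers, and among action minimizers. Long-way and multi-revolution transfers may also exist, and we do not compare their propellant cost. When $B_t$ is smaller than the physical body, as in Corollary~\ref{cor:J2}, surface clearance must be checked separately.
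\end{remark}

\begin{remark}[Model and computation]
Drag and state-dependent steering are outside the model, and any third body included in $m_t$ must also satisfy~\eqref{eq:hemi}. The results are in continuous time, and the step counts assume exact solution of each linear problem. No simulations are reported.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under the hemisphere condition, the existence, uniqueness and minimality of the direct Lambert arc extend to prescribed thrust and to arbitrary bounded Newtonian mass distributions. The corresponding two-impulse rendezvous solves a convex program, has explicit conditioning bounds, and is the limit of an explicit sequence of linear plans. On these transfers the linearization errors compared in~\cite{source} can therefore be removed to any tolerance, with a guarantee known before planning. The arguments rest on positivity of $Q_w$, which fails on Keplerian arcs beyond half a revolution. Counting long-way and multi-revolution transfers under thrust will require a different method.

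\appendix

\section{Proof of the Comparison Principle}\label{app:comp}

\emph{Part (i).} Write $h=z\chi$. Then
\[
\|\dot h\|^2=z^2\|\dot\chi\|^2+\frac{d}{dt}\bigl(z\dot z\|\chi\|^2\bigr)-z\ddot z\|\chi\|^2 ,
\]
so $Q_w[h]\ge\int z^2\|\dot\chi\|^2dt$. This is positive unless $h=0$. The same argument applies on every subinterval of $[0,T]$.

\emph{Part (ii).} A homogeneous solution with zero boundary values has $Q_w[h]\le\int(\|\dot h\|^2+h^\top Gh)\,dt=0$, and so vanishes. The linear boundary value problem is therefore uniquely solvable. Where $h\ne0$,
\begin{equation}\label{eq:kato}
\frac{d^2}{dt^2}\|h\|\ge\frac{h^\top\ddot h}{\|h\|}\ge-w\|h\|-\|b\| .
\end{equation}
Suppose that $\delta=\|h\|-\psi$ is positive somewhere, and take a maximal interval on which it is. Then $\delta$ vanishes at both ends of the interval. Inside it, $h\ne0$ and $\ddot\delta\ge-w\delta$, so
\begin{equation}\label{eq:wronski}
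\frac{d}{dt}\Bigl(z^2\frac{d}{dt}\frac{\delta}{z}\Bigr)=z\ddot\delta-\delta\ddot z\ge0 .
\end{equation}
Thus $\delta/z$ is a convex function of the variable $\int z^{-2}dt$ and vanishes at both ends. It cannot be positive, a contradiction.

\emph{Part (iii).} Assume that $\dot h(0)\ne0$. Uniqueness in (ii), applied on $[0,t]$, shows that $h(t)\ne0$ for $t\in(0,T]$. By~\eqref{eq:kato} with $b=0$, inequality~\eqref{eq:wronski} holds for $\delta=\|h\|$. The quantity in parentheses there tends to $z(0)\|\dot h(0)\|$ as $t\to0^+$. Hence $\frac{d}{dt}(\delta/z)\ge z(0)\|\dot h(0)\|/z^2$, and integration gives the claim. \qed

\section{Proof of Sharpness}\label{app:sharp}

\emph{Part (i).} The construction parallels the hard case of the trust-region problem~\cite{ms}. Let $\mathcal C$ be the convex hull of $q$. Its relative interior is dense in it, so we may choose $y\in B$ in that relative interior.

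Consider probability densities $\nu(t)=t(T-t)\nu_0(t)$ with $\nu_0$ positive and continuous. The averages $\int\nu q\,dt$ form a convex set with closure $\mathcal C$. A convex set has the same relative interior as its closure~\cite[Theorem~6.3]{rock}, so some $\nu$ satisfies $\int\nu\,(q-y)\,dt=0$.

Put $\phi=\cH\nu$ and $w=\nu/\phi$. The function $\phi$ is positive on $(0,T)$ and has simple zeros at the ends, so $w$ extends to a positive continuous function on $[0,T]$. Since $-\ddot\phi=w\phi$, the lowest Dirichlet eigenvalue of $-d^2/dt^2-w$ is zero, with eigenfunction $\phi$. In particular $Q_w\ge0$. Because $\int w\phi\,(q-y)\,dt=0$, the Fredholm alternative gives a solution of
\[
-\ddot u-wu=w\,(q-y),\qquad u(0)=u(T)=0 .
\]
Then $p=q+u$ satisfies $\ddot p=f-w(p-y)$. Take $B_t=\{y\}$, with gravitational parameter
\[
\mu(t)=w\,\bigl(\|p-y\|^2+\phi^2\bigr)^{3/2}>0 .
\]

Embed $\RR^3$ in $\RR^4$, keeping the same formulas for $U$, $g$ and $w$. The proof of~\eqref{eq:action} is unchanged. The arc $(p,\phi)$ is a transfer in $\RR^4$ with stiffness $w$, so it minimizes the action there. A direct transfer in $\RR^3$ would be the unique minimizer in $\RR^4$, which is impossible because $\phi\ne0$.

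If $q$ lies in a plane with unit normal $\hat n$, then $y$ lies in that plane and $u$ can be chosen parallel to it. The arcs $p\pm\phi\hat n$ are then transfers in $\RR^3$ with stiffness $w$, and both minimize the action by~\eqref{eq:action}.

\emph{Part (ii).} Take $p_0=(-d,d,0)$, $p_T=(d,d,0)$ and $f=(0,\alpha,0)$, with $0\le\alpha\le\alpha_1=8(1+\eta)d/T^2$. The second coordinate of $q$ is $d-\alpha t(T-t)/2$. For $\alpha=\alpha_1$, the arc $q$ avoids the origin and, together with the chord, encloses it. By the implicit function theorem at $\mu=0$, we can fix $\mu>0$ so small that this problem has a transfer uniformly close to $q$, with $w<\pi^2/T^2$. That transfer is direct.

Suppose that, for this $\mu$, a direct transfer exists for every $\alpha\in[0,\alpha_1]$. Each is unique by Lemma~\ref{lem:direct}. It is therefore fixed by reflection in the plane $x_3=0$, and so lies in that plane. By Lemma~\ref{lem:direct} and the implicit function theorem, each continues to nearby values of $\alpha$ and remains direct. Uniqueness makes the whole family continuous in $\alpha$.

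The family is thus a homotopy with fixed endpoints in the plane with the origin removed. At $\alpha=0$ the transfer lies in $x_2\ge d$ by Theorem~\ref{thm:main}, so it is homotopic to the chord. At $\alpha=\alpha_1$ it is homotopic to $q$. These two arcs enclose the origin, a contradiction. \qed

\begin{thebibliography}{99}
\bibitem{cw} W. H. Clohessy, R. S. Wiltshire, Terminal guidance system for satellite rendezvous, J. Aerospace Sci. 27 (1960) 653--658.
\bibitem{ya} K. Yamanaka, F. Ankersen, New state transition matrix for relative motion on an arbitrary elliptical orbit, J. Guid. Control Dyn. 25 (2002) 60--66.
\bibitem{simo} C. Sim\'o, Soluci\'on del problema de Lambert mediante regularizaci\'on, Collect. Math. 24 (1973).
\bibitem{au1} A. Albouy, A. J. Ure\~na, Some simple results about the Lambert problem, Eur. Phys. J. Spec. Top. 229 (2020); arXiv:2001.09301.
\bibitem{au2} A. Albouy, A. J. Ure\~na, How many Keplerian arcs are there between two points of spacetime?, arXiv:2302.06013 (2023).
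\bibitem{montgomery} R. Montgomery, Minimizers for the Kepler problem, Qual. Theory Dyn. Syst. 19 (2020).
\bibitem{source} M. Condie, A. Woodbury, J. Goppert, Two-impulse rendezvous planning about thrusting spacecraft on $\SE$, arXiv:2609.28413 (2026).
\bibitem{woodbury} A. E. Woodbury, M. K. Condie, K. A. Pant, L.-Y. Lin, M. Walker, J. Goppert, Coupled logarithmic error dynamics and a gravity-mismatch bound for thrusting spacecraft on $\SE$, arXiv:2512.05888.
\bibitem{marchal} C. Marchal, How the method of minimization of action avoids singularities, Celest. Mech. Dyn. Astron. 83 (2002) 325--353.
\bibitem{bdp} A. Boscaggin, W. Dambrosio, D. Papini, Periodic solutions to a forced Kepler problem in the plane, arXiv:1902.08407 (2019).
\bibitem{urena} A. J. Ure\~na, On the Lambert problem with drag, Regul. Chaotic Dyn. 28 (2023).
\bibitem{bai} X. Bai, J. L. Junkins, Modified Chebyshev--Picard iteration methods for solution of boundary value problems, J. Astronaut. Sci. 58 (2011).
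\bibitem{woollands} R. M. Woollands, A. Bani Younes, J. L. Junkins, New solutions for the perturbed Lambert problem using regularization and Picard iteration, J. Guid. Control Dyn. 38 (2015).
\bibitem{armellin} R. Armellin, D. Gondelach, J. F. San Juan, Multiple revolution perturbed Lambert problem solvers, J. Guid. Control Dyn. 41 (2018).
\bibitem{criscola} F. Criscola, D. Canales, D. Mortari, Application of the theory of functional connections to the perturbed Lambert's problem, arXiv:2408.03381 (2024).
\bibitem{md} W. M. McEneaney, P. M. Dower, The principle of least action and fundamental solutions of mass-spring and $N$-body two-point boundary value problems, SIAM J. Control Optim. 53 (2015).
\bibitem{hm} S. H. Han, W. M. McEneaney, Fundamental solutions for two-point boundary value problems in orbital mechanics, Appl. Math. Optim. 77 (2018).
\bibitem{bo} H. Brezis, L. Oswald, Remarks on sublinear elliptic equations, Nonlinear Anal. 10 (1986) 55--64.
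\bibitem{hartman} P. Hartman, Ordinary Differential Equations, Wiley, 1964, Chapter XI.
\bibitem{pw} M. H. Protter, H. F. Weinberger, Maximum Principles in Differential Equations, Prentice-Hall, 1967, Chapter 1.
\bibitem{bv} S. Boyd, L. Vandenberghe, Convex Optimization, Cambridge University Press, 2004.
\bibitem{ap} B. A\c{c}\i kme\c{s}e, S. R. Ploen, Convex programming approach to powered descent guidance for Mars landing, J. Guid. Control Dyn. 30 (2007) 1353--1366.
\bibitem{ms} J. J. Mor\'e, D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4 (1983) 553--572.
\bibitem{rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
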